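# Supervised Optimal Transport: Short Proofs of Exact Penalization and Reverse Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supervised optimal transport (sOT) moves as much mass as a set of forbidden couplings allows, and does so at least cost. Cang, Nie and Zhao showed that sOT and its barycenter problem are equivalent to $l^1$ penalized problems. We prove both equivalences by one short argument, which fixes a single direction of increasing mass for each set of tight constraints. It uses no extreme points, duality or error bounds, and its penalty threshold is independent of the marginals and of the barycentric weights. We also reduce their reverse and portion selection theorem to locating the vertex of a parabola. The limits in that theorem turn out to be attained as soon as one weight reaches $3/4$.

## 1. Introduction

Optimal transport (OT) compares two distributions through the cheapest coupling between them [1]. Partial OT [2] and unbalanced OT [3] allow some mass to stay behind. In supervised OT, introduced by Cang, Nie and Zhao [4], infinite costs forbid certain couplings, and one minimizes first the blocked mass and then the cost. The algorithms of [4] rest on the theorem that these two minimizations can be merged by a large $l^1$ penalty, both for two marginals [4, Lemma 2.2] and for barycenters [4, Theorem 4.1].

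Several routes to this equivalence are known.

- The proof in [4] tracks the extreme points of a moving slice of a polytope and estimates angles.
- The classical argument for lexicographic linear programs (see [5, 6]) is shorter. It needs the theorem that a bounded polyhedron is the convex hull of finitely many vertices, and then compares the objectives at those vertices. Like the threshold computed in [4], the resulting threshold depends on the marginals.
- A threshold depending only on the cost can be obtained through linear programming duality (see [7, 8]). It also follows from Hoffman's error bound [9] together with Clarke's penalization principle [10, Proposition 2.4.3].
- Augmenting paths [11] handle two marginals, but rely on a network structure that general barycenter problems lack.

Here we give a proof that needs none of these tools. It uses only that a finite set has finitely many subsets and that a continuous function on a compact set attains its extrema. It covers both problems, identifies the full sets of minimizers, and gives a threshold independent of the marginals.

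The argument has two close precedents. Ruling out a minimizer by a direction in which the penalty falls faster than the cost rises is standard in exact penalty theory; see Dolgopolik [12, Section 4]. Maxima over subsets of constraints are the usual way to describe Hoffman constants; see Peña, Vera and Zuluaga [13]. The statement of Lemma 2.1 below also follows from [9, 10]. Our contribution is its direct proof: one arbitrary direction per subset suffices, so no error bound has to be established first.

We then prove the other theorem of [4], the reverse and portion selection mechanism [4, Theorem 4.2]. As in [4], we use the north-west corner plan and an exchange of mass. Making the exchange in both plans at once removes the need to characterize all feasible barycenters or to pass to a limit.

## 2. Supervised optimal transport

### 2.1. Definition of sOT

Let $\mathbf a\in\mathbb R^n_+$ and $\mathbf b\in\mathbb R^m_+$, and write $\mathbb 1$ for an all-ones array. Set

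$$\mathbf U(\mathbf a,\mathbf b)=\{\mathbf P\in\mathbb R_+^{n\times m}:\ \mathbf P\mathbb 1=\mathbf a,\ \mathbf P^T\mathbb 1=\mathbf b\}.$$

The cost matrix $\mathbf C$ has entries in $\mathbb R\cup\{\infty\}$, and $0\cdot\infty=0$. Its $\infty$-pattern is $\mathcal P_\infty(\mathbf C)=\{(i,j):C_{ij}=\infty\}$. We write $\|\mathbf C\|_\infty$ for the largest absolute value of a finite entry, or $0$ if there is none.

Let $\mathcal A_{\mathbf C}$ be the set of blocked marginals $(\boldsymbol\mu,\boldsymbol\nu)\in[0,\mathbf a]\times[0,\mathbf b]$ for which $\mathbf U(\mathbf a-\boldsymbol\mu,\mathbf b-\boldsymbol\nu)$ contains a plan of finite cost. Let $\mathcal B$ be the set of minimizers of $\|\boldsymbol\mu\|_1+\|\boldsymbol\nu\|_1$ on $\mathcal A_{\mathbf C}$. The sOT problem is

$$\min_{(\boldsymbol\mu,\boldsymbol\nu)\in\mathcal B}\ \min_{\mathbf P\in\mathbf U(\mathbf a-\boldsymbol\mu,\mathbf b-\boldsymbol\nu)}\langle\mathbf P,\mathbf C\rangle. \tag{2.1}$$

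### 2.2. Equivalent sOT formulations

The penalized problem is

$$\min_{\substack{(\boldsymbol\mu,\boldsymbol\nu)\in\mathcal A_{\mathbf C}\\ \mathbf P\in\mathbf U(\mathbf a-\boldsymbol\mu,\mathbf b-\boldsymbol\nu)}}\langle\mathbf P,\mathbf C\rangle+\gamma\big(\|\boldsymbol\mu\|_1+\|\boldsymbol\nu\|_1\big). \tag{2.2}$$

All the work of comparing it with (2.1) is in the following lemma.

**Lemma 2.1.** *For every $A\in\mathbb R^{r\times N}$ and $w\in\mathbb R^N$ there is a constant $\kappa\ge0$ with the following property. Let $X=\{x:Ax\le d\}$ be nonempty and bounded, let $\bar X=\operatorname{argmax}_{x\in X}w^Tx$, and let $f$ be $L$-Lipschitz on $X$ for the $l^1$ norm. Then for every $\tau>\kappa L$,*

$$\operatorname*{argmin}_{x\in X}\ \big(f(x)-\tau\,w^Tx\big)=\operatorname*{argmin}_{x\in\bar X}f(x).$$

*Proof.* For each $S\subseteq\{1,\dots,r\}$ such that the system

$$w^Tz=1,\qquad (Az)_i\le0\quad(i\in S) \tag{2.3}$$

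is solvable, fix one solution $z_S$. Let $\kappa\ge0$ bound the finitely many norms $\|z_S\|_1$.

Let $x\in X\setminus\bar X$ and $S=\{i:(Ax)_i=d_i\}$. For any $\bar x\in\bar X$, a positive multiple of $\bar x-x$ solves (2.3), so $z_S$ is defined. The constraints outside $S$ are slack at $x$, so $x+\varepsilon z_S\in X$ for small $\varepsilon>0$. This step changes $f(x)-\tau w^Tx$ by at most $\varepsilon(\kappa L-\tau)<0$.

Hence the minimizers on the left, which exist by compactness, all lie in $\bar X$. On $\bar X$ the two objectives differ by a constant. ∎

**Theorem 2.1** (cf. [4, Lemma 2.2]). *There is a constant $\kappa$, depending only on $n$, $m$ and $\mathcal P_\infty(\mathbf C)$, such that (2.1) and (2.2) have the same minimizers for all $\mathbf a,\mathbf b$ whenever $2\gamma>\kappa\|\mathbf C\|_\infty$.*

*Proof.* Only plans of finite cost can be optimal in either problem. They form the bounded set

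$$X=\{\mathbf P\ge0:\ \mathbf P\mathbb 1\le\mathbf a,\ \ \mathbf P^T\mathbb 1\le\mathbf b,\ \ \mathbf P=0\text{ on }\mathcal P_\infty(\mathbf C)\},$$

which contains $0$. Write each equality as two inequalities. The marginals then appear only on the right-hand side of the constraints. A plan determines $\boldsymbol\mu=\mathbf a-\mathbf P\mathbb 1$ and $\boldsymbol\nu=\mathbf b-\mathbf P^T\mathbb 1$, and

$$\|\boldsymbol\mu\|_1+\|\boldsymbol\nu\|_1=\|\mathbf a\|_1+\|\mathbf b\|_1-2\langle\mathbf P,\mathbb 1\rangle.$$

Apply Lemma 2.1 with $w=\mathbb 1$, $f(\mathbf P)=\langle\mathbf P,\mathbf C\rangle$, $L=\|\mathbf C\|_\infty$ and $\tau=2\gamma$. ∎

The two optimal values therefore differ by $\gamma$ times the least blocked mass.

**Remark 2.1.** The geometric estimate [4, Lemma 2.1], on which the original proof is built, is now a consequence. Given $x\in X$, take $w=\mathbb 1$, $f(y)=\|y-x\|_1$ and $\tau=\kappa+1$. A minimizer $\bar x$ lies in $\bar X$, and comparing it with $x$ gives $\|\bar x-x\|_1\le(\kappa+1)(\mathbb 1^T\bar x-\mathbb 1^Tx)$.

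## 3. sOT barycenter

Let $\mathbf b_1,\dots,\mathbf b_J\in\mathbb R^m_+$, and let $\lambda_1,\dots,\lambda_J$ be positive weights with sum $1$. Let $\mathcal F$ consist of those $\boldsymbol\nu=(\boldsymbol\nu_j)_j\ge0$ for which there is an $\mathbf a$ such that every $\mathbf U(\mathbf a,\mathbf b_j-\boldsymbol\nu_j)$ contains a plan of finite cost. The masses $\|\mathbf b_j-\boldsymbol\nu_j\|_1$ then agree automatically. Let $\mathcal G$ be the set of minimizers of $\|\boldsymbol\nu\|_1=\sum_j\|\boldsymbol\nu_j\|_1$ on $\mathcal F$.

An *sOT barycenter* is the marginal $\mathbf a$ of a solution of

$$\min_{\boldsymbol\nu\in\mathcal G}\ \min_{\mathbf a,\ \mathbf P_j\in\mathbf U(\mathbf a,\mathbf b_j-\boldsymbol\nu_j)}\ \sum_{j=1}^J\lambda_j\langle\mathbf P_j,\mathbf C\rangle. \tag{3.1}$$

The penalized form is

$$\min_{\substack{\boldsymbol\nu\in\mathcal F,\ \mathbf a\\ \mathbf P_j\in\mathbf U(\mathbf a,\mathbf b_j-\boldsymbol\nu_j)}}\ \sum_{j=1}^J\lambda_j\langle\mathbf P_j,\mathbf C\rangle+\frac\gamma J\|\boldsymbol\nu\|_1. \tag{3.2}$$

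**Theorem 3.1** (cf. [4, Theorem 4.1]). *There is a constant $\kappa$, depending only on $n$, $m$, $J$ and $\mathcal P_\infty(\mathbf C)$, such that (3.1) and (3.2) have the same minimizers for all marginals and weights whenever $\gamma>J\kappa\|\mathbf C\|_\infty$.*

*Proof.* The tuples of plans of finite cost form the bounded set

$$X=\{(\mathbf P_j)_j\ge0:\ \mathbf P_1\mathbb 1=\dots=\mathbf P_J\mathbb 1,\ \ \mathbf P_j^T\mathbb 1\le\mathbf b_j,\ \ \mathbf P_j=0\text{ on }\mathcal P_\infty(\mathbf C)\},$$

which contains $0$. A tuple determines $\mathbf a$ and $\boldsymbol\nu$, and $\|\boldsymbol\nu\|_1=\sum_j\|\mathbf b_j\|_1-\sum_j\langle\mathbf P_j,\mathbb 1\rangle$. Apply Lemma 2.1 with $w=\mathbb 1$, $f=\sum_j\lambda_j\langle\mathbf P_j,\mathbf C\rangle$, $L=\|\mathbf C\|_\infty$ and $\tau=\gamma/J$. ∎

### 3.1. Reverse and portion selection mechanism

Take $J=2$, and index vectors and matrices by the mesh $\{0,1/n,\dots,1-1/n\}$. Let $T^t$ denote translation to the right by $t$. We take $n$ divisible by $10$, so that the translations below preserve the mesh. These conventions match the proof of [4, Lemma 4.2], where $n=1000$.

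Let $\beta_1,\beta_2\ge0$ be vectors supported in $[0,0.2]$. We write $\beta_1\le_{\mathrm C}\beta_2$ if they have the same total mass $M$ and

$$\sum_{t\le s}\beta_1(t)\le\sum_{t\le s}\beta_2(t)\quad\text{for every }s. \tag{3.3}$$

The marginals and the cost are

$$\mathbf b_1=T^{0.1}\beta_1,\qquad \mathbf b_2=T^{0.7}\beta_2,\qquad C(x,y)=\begin{cases}|x-y|^2,&|x-y|\le0.3,\\ \infty,&|x-y|>0.3.\end{cases} \tag{3.4}$$

**Theorem 3.2** (cf. [4, Theorem 4.2]). *Let $\beta_1\le_{\mathrm C}\beta_2$. If one weight is at least $3/4$, the sOT barycenter for (3.4) is unique and equals*

$$\mathbf a=\begin{cases}T^{0.4}\beta_2,&\lambda_1\ge3/4,\\ T^{0.4}\beta_1,&\lambda_2\ge3/4.\end{cases}$$

*In particular, it tends to $T^{0.4}\beta_2$ as $\lambda\to(1,0)$ and to $T^{0.4}\beta_1$ as $\lambda\to(0,1)$.*

*Proof.* **Step I: no mass is blocked.** For $j=1,2$, cut $(0,M]$ into consecutive intervals $I_j(s)$ of lengths $\beta_j(s)$, in increasing order of $s$. The matrix $Q(s,t)=|I_1(s)\cap I_2(t)|$ has marginals $\beta_1$ and $\beta_2$. If $t>s$, then by (3.3) the interval $I_1(s)$ ends no later than $I_2(t)$ begins, so $Q(s,t)=0$.

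Thus $T^{0.4}\beta_1$ can be sent to $\mathbf b_2$ at finite cost, by moving mass $Q(s,t)$ from $0.4+s$ to $0.7+t$. It can be sent to $\mathbf b_1$ by a shift of length $0.3$. Hence $\mathcal G=\{0\}$.

**Step II: the plan with the smaller weight is a shift.** Let $\lambda_2\ge3/4$, and let $(\mathbf P_1,\mathbf P_2)$ be any solution of (3.1); one exists by compactness. Suppose $P_1(x,u)>0$. The two plans have equal row sums, so $P_2(x,v)>0$ for some $v$. We have $u\le0.3$, $v\ge0.7$ and $x\le x':=u+0.3$.

Suppose $x<x'$. Move a small mass $\varepsilon>0$ from $(x,u)$ to $(x',u)$ in $\mathbf P_1$, and from $(x,v)$ to $(x',v)$ in $\mathbf P_2$. The column sums are unchanged and the row sums still agree. The cost stays finite, because $x'-u=0.3$ and $0<v-x'<v-x\le0.3$. It changes by $\varepsilon\,(q(x')-q(x))$, where

$$q(y)=\lambda_1(y-u)^2+\lambda_2(y-v)^2.$$

This parabola has its vertex at

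$$u+\lambda_2(v-u)\ \ge\ u+\tfrac34\cdot0.4=x'.$$

So $q(x')<q(x)$, contradicting optimality. Therefore $P_1(x,u)>0$ forces $x=u+0.3$, and by Step I,

$$\mathbf a=T^{0.3}(\mathbf P_1^T\mathbb 1)=T^{0.3}\mathbf b_1=T^{0.4}\beta_1.$$

For $\lambda_1\ge3/4$, reflect Step II about $1/2$ and exchange the two plans. This gives $\mathbf a=T^{-0.3}\mathbf b_2=T^{0.4}\beta_2$. ∎

**Remark 3.1.** The exchange in Step II uses neither (3.3) nor equality of masses. For arbitrary $\beta_1,\beta_2\ge0$ supported in $[0,0.2]$ and $\lambda_2\ge3/4$, every barycenter is therefore the translate $T^{0.3}(\mathbf b_1-\boldsymbol\nu_1)$ of the transported portion of $\mathbf b_1$.

**Remark 3.2.** In [4, Theorem 4.2] the barycenter is written as $\operatorname{argmin}_{\mathbf a}\sum_j\lambda_jL_{\rm sOT}(\mathbf a,\mathbf b_j;\mathbf C)$, and the proof there treats this as problem (3.1). Reading $L_{\rm sOT}$ as the value of (2.2), with $\gamma$ sufficiently large for the given $\lambda$, yields the same minimizers.

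Indeed, take $(\mathbf a,\mathbf P_1,\mathbf P_2)$ as the variable. We may impose $\mathbf a\le M\mathbb 1$, since truncating larger entries lowers the objective. The total penalty is affine and nonnegative. It vanishes exactly on complete transports, and these exist by Step I. Lemma 2.1 now gives the claim.

## 4. Size of the parameters

Nothing above depends on this section.

### 4.1. The penalty $\gamma$

Lemma 2.1 does not evaluate $\kappa$. For two marginals, the classical augmenting path argument [11] supplies explicit directions, and so gives an alternative to the numerical search for $\gamma$ in [4, Section 5].

**Proposition 4.1.** *If $\mathbf C\ge0$, then (2.1) and (2.2) have the same minimizers whenever $2\gamma>\min(n,m)\|\mathbf C\|_\infty$. The factor $\min(n,m)$ cannot be lowered.*

*Proof.* Let $X$ be as in Theorem 2.1. As before, it suffices to improve any $\mathbf P\in X$ that has less mass than some $\bar{\mathbf P}\in X$. Put $\mathbf D=\bar{\mathbf P}-\mathbf P$. Draw an arc from row $i$ to column $j$ if $D_{ij}>0$, and the reverse arc if $D_{ij}<0$. Let $I$ and $K$ be the rows and columns reachable from the rows with positive sum, those rows included. No arc leaves $I\cup K$, so

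$$\sum_{j\in K}(\mathbf D^T\mathbb 1)_j\ \ge\sum_{i\in I,\,j\in K}D_{ij}\ \ge\ \sum_{i\in I}(\mathbf D\mathbb 1)_i\ \ge\ \langle\mathbf D,\mathbb 1\rangle>0.$$

Hence a simple path joins a row with positive sum to a column with positive sum. Both ends are unsaturated in $\mathbf P$. Its row-to-column arcs have finite cost, and there are at most $\min(n,m)$ of them. Its other arcs have $P_{ij}>0$. Alternately adding and subtracting a small $\varepsilon$ along the path is therefore feasible, and changes the objective of (2.2) by at most $\varepsilon(\min(n,m)\|\mathbf C\|_\infty-2\gamma)<0$.

For sharpness, take $n=m=k$, $\mathbf a=\mathbf b=\mathbb 1$, $C_{ii}=1$, $C_{i+1,i}=0$, and all other costs infinite. The identity is the only plan in $X$ of mass $k$, and it costs $k$. The plan with ones on the subdiagonal has penalized value $2\gamma$. So the two sets of minimizers differ when $2\gamma\le k$. For $n\ne m$, pad with zero masses. ∎

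### 4.2. The weight $3/4$

In (3.4), let $\mathbf b_1$ and $\mathbf b_2$ be unit masses at $0.3$ and $0.7$. Then $\beta_1\le_{\mathrm C}\beta_2$, and every barycenter is supported on the mesh points of $[0.4,0.6]$ nearest to $0.3+0.4\lambda_2$. If $\lambda_2<3/4$ and the mesh is fine enough, these points exclude $0.6$, which is the support of $T^{0.4}\beta_1$. So $3/4$ is the best threshold valid for all meshes.

## 5. Conclusion and Discussion

The $l^1$ penalty in sOT is exact because the feasible directions at a plan depend only on which constraints are tight. Finitely many directions thus suffice to increase the mass of every non-maximal plan, whatever the marginals. The reverse mechanism occurs because the heavier marginal pulls each unit of the barycenter to the cutoff distance from the lighter one, so the barycenter copies the shape of the lighter marginal.

Lemma 2.1 does not require a convex cost. Once a zero pattern of the plan is fixed, it also applies to the quadratic objective of supervised Gromov–Wasserstein transport [14]. We have not determined the best penalty threshold for barycenters.
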